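# What $n^{1-\varepsilon}$ Samples Reveal about $n$ Noisy Sources: A Four Moment Theorem in Total Variation for ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kurtosis sign contrast for ICA requires the number $p$ of supergaussian sources. We determine what any method, efficient or not, can learn about the laws of $n$ sources from $N\le n^{1-\varepsilon}$ independent samples of an unknown orthogonal mixture. We assume uniformly bounded moments and a density component bounded below on an interval; the latter is automatic under white Gaussian noise of fixed level. Two sets of sources are then asymptotically indistinguishable if and only if their mean kurtoses differ by $o(1/\sqrt N)$ and their mean squared skewnesses by $o(\sqrt n/N)$. When the kurtosis moduli range over an interval $[a,b]\subset(0,2)$ and $N\to\infty$, the minimax error for $p/n$ tends to $(b-a)/(2(b+a))$, whereas $O(n)$ samples give $p$ exactly. The underlying result is a four moment theorem in total variation for Wishart matrices, with the optimal exponent in $N$. The closest earlier result for nongaussian entries that we know of requires $N\ll n^{1/3}$.

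## 1 Introduction

Independent Component Analysis (ICA) recovers independent sources from their linear mixtures [1]. For whitened observations the model is

$$z_t=Qx_t,\qquad t=1,\dots,N, \tag{1}$$

where $Q$ is an unknown $n\times n$ orthogonal matrix and the $x_t$ are independent copies of a vector with independent standardised entries.

Phlypo et al. [2] showed that a signed sum of output kurtoses is a contrast, and that it separates the supergaussian sources from the subgaussian ones. Their criterion extends a two-source estimator designed for a vanishing kurtosis sum [3]. It needs one piece of prior knowledge, the number $p$ of sources with positive kurtosis. Since $p$ is a single integer and $Q$ has about $n^2/2$ parameters, one may hope to learn $p$ from far fewer samples than separation takes.

The analogous hope is justified for principal components: the distribution of the eigenvalues of a bounded covariance matrix can be learnt to any fixed accuracy from $n^{1-\varepsilon}$ samples, for some $\varepsilon>0$ [4]. For ICA, Auddy and Yuan [5] proved that order $n$ samples are necessary and sufficient to estimate $Q$, but their lower bound does not concern the source laws. Related questions for communities and invariant tensors have been studied for low-degree polynomial tests [6, 7]. Here we allow all tests.

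The question is then one about the total variation distance between Wishart matrices with nongaussian entries. With Gaussian entries, an $N\times N$ Wishart matrix with $n$ degrees of freedom is close to a Gaussian matrix when $N^3=o(n)$ [8, 9], and larger $N$ are described in [10]. Bubeck and Ganguly [11] obtained the Gaussian approximation for log-concave entries, with the diagonal removed, when $N^3\log^2N=o(n)$. The four moment theorem of Tao and Vu [12] allows $N$ proportional to $n$, but only for smooth statistics of finitely many eigenvalues.

This paper shows that for $N\le n^{1-\varepsilon}$, under the regularity conditions of Section 2.1, the whole law of the Wishart matrix depends asymptotically on just two numbers. They are the mean kurtosis and the mean squared skewness of the sources. In the worst case, learning the prior of [2] therefore takes the same power of $n$ in samples as separating the mixture. The proofs are in Appendices A to C.

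## 2 Methods

### 2.1 Source Model

Fix $\theta>0$ and constants $M_1,M_2,\dots$. Let $\mathcal X$ be the set of laws $\nu$ with mean zero and variance one such that:

1. $\int|x|^k\,d\nu\le M_k$ for every $k$;
2. $\nu$ dominates $\theta$ times Lebesgue measure on some interval of length $\theta$.

For suitable constants, $\mathcal X$ contains all standardised log-concave laws. White Gaussian noise added to (1) can be moved into the sources, by rotation invariance. After rescaling, any fixed noise level makes condition 2 automatic, so noisy binary sources are covered too.

A set of sources is a vector $\mu=(\mu_1,\dots,\mu_n)\in\mathcal X^n$. Write $\kappa_j$ and $\gamma_j$ for the fourth and third cumulants of $\mu_j$, and put

$$\kappa(\mu)=\frac1n\sum_j\kappa_j,\qquad \beta(\mu)=\frac1n\sum_j\gamma_j^2 .$$

### 2.2 Givens Rotations and the Gram Matrix

Let $X$ and $Z=QX$ be the $n\times N$ matrices with columns $x_t$ and $z_t$. The Gram matrix $W=Z^TZ=X^TX$ does not depend on $Q$. Let $d_N(\mu,\mu')$ be the total variation distance between its laws under $\mu$ and $\mu'$.

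If $Q$ is Haar distributed, then $Z$ is uniform on $\{Z:Z^TZ=W\}$ given $W$, whatever the sources. So $d_N$ is also the distance between the two laws of the complete data. It follows that, for unknown $Q$, the smallest sum of the two worst-case error probabilities of a test of $\mu$ against $\mu'$ is $1-d_N$.

A smooth function $f(X)=F(X^TX)$ is invariant under the Givens rotation of any two rows. Differentiating in the angle gives

$$\sum_t\left(X_{it}\partial_{jt}-X_{jt}\partial_{it}\right)f=0,\qquad \partial_{jt}=\partial/\partial X_{jt}. \tag{2}$$

The proof is built on this identity. We deform $\mu$ into $\mu'$ and write the derivative of $\mathrm Ef$ as the mean of a differential operator applied to $f$. The rotation invariant part of the operator can be bounded directly. Identity (2), summed over all pairs, exchanges the rest for an operator of higher order whose norm is smaller by a factor of order $\sqrt{N/n}$. After $O(1/\varepsilon)$ such sweeps only the invariant parts matter, and all but two of them are small.

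### 2.3 Two Statistics

The two remaining terms correspond to variants of Mardia's multivariate kurtosis and skewness [13]:

$$\hat\kappa=\frac1{nN}\sum_t(W_{tt}-n)^2-2,\qquad \hat\beta=\frac1{nN(N-1)}\sum_{t\ne u}W_{tu}^3 . \tag{3}$$

They are unbiased for $\kappa(\mu)$ and $\beta(\mu)$, and neither requires an estimate of $Q$.

## 3 Results

**Distinguishing Two Sets of Sources.**

**Theorem 1.** *Let $0<\varepsilon<1$. There is a constant $C$, depending only on $\varepsilon$ and $\mathcal X$, with the following property. For $2\le N\le n^{1-\varepsilon}$ and $\mu,\mu'\in\mathcal X^n$, put*

$$\Delta=\sqrt N\,|\kappa(\mu)-\kappa(\mu')|+\frac N{\sqrt n}\,|\beta(\mu)-\beta(\mu')| .$$

*Then*

$$\frac{\Delta^2}{\Delta^2+C}\;\le\; d_N(\mu,\mu')\;\le\; C\left(\Delta+\sqrt{N/n}\right). \tag{4}$$

*In particular, as $n\to\infty$, $d_N\to0$ if and only if $\Delta\to0$.*

Thus two laws in $\mathcal X$ with the same first four moments give Wishart matrices at distance at most $C\sqrt{N/n}$ in this range.

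We may also take $\mu'$ Gaussian, enlarging $\mathcal X$ if necessary. A Haar mixture of unskewed sources with zero kurtosis sum is then asymptotically indistinguishable from white Gaussian noise, even if every source is far from Gaussian.

**Learning the Kurtosis Signs.** Fix $0<a<b<2$, and let $\mathcal X_{a,b}$ consist of the laws in $\mathcal X$ whose kurtosis has modulus in $[a,b]$. We take $\mathcal X$ large enough to contain symmetric laws with kurtoses $\pm a$ and $\pm b$, for instance slightly noisy three-point laws. Worst cases are taken over $Q$ and $\mu\in\mathcal X_{a,b}^n$.

**Theorem 2.**

*(i) If $N\to\infty$ and $N\le n^{1-\varepsilon}$, then*

$$\inf_{\hat p}\ \sup_{Q,\mu}\ \frac{\mathrm E|\hat p-p|}{n}\longrightarrow\frac{b-a}{2(b+a)},$$

*where the infimum is over all estimators. The limit is attained by $\hat p/n=1/2+\hat\kappa/(a+b)$.*

*(ii) In the same range, every test of $p=1$ against $p=\lfloor n(b-a)/(b+a)\rfloor$ has worst-case error probabilities summing to at least $1-o(1)$.*

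*(iii) There is a constant $C'$, depending only on $a,b$ and $\mathcal X$, such that for $N\ge C'n$ some estimator equals $p$ with probability at least $1-e^{-n}$.*

Part (ii) concerns the hypothesis used for source extraction in [2], that exactly one source differs in sign from the others. Part (iii) is a short consequence of [5], included to locate the transition.

**Wishart Matrices without Diagonal.** Let $d_N^\circ$ be the total variation distance between the two laws of $(W_{tu})_{t<u}$.

**Theorem 3.** *For all $n,N$ and $\mu,\mu'\in\mathcal X^n$, we have $d_N^\circ\le CN/\sqrt n$, with $C$ depending only on $\mathcal X$. If $|\beta(\mu)-\beta(\mu')|$ is bounded away from zero and $N/\sqrt n\to\infty$, then $d_N^\circ\to1$. If $N^3=o(n)$, then $(W_{tu}/\sqrt n)_{t<u}$ is at total variation distance $o(1)$ from a standard Gaussian vector.*

The last statement removes the logarithmic factor from the limit theorem of [11], and replaces log-concavity by the weaker conditions 1 and 2.

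**Violation of the Assumptions.** The exponent in Theorem 1 is optimal. Take identically distributed sources, with two fixed laws that share four moments but differ in the sixth. Appendix C shows that for every $N$,

$$d_N\ge \frac{N}{N+C''n}, \tag{5}$$

with $C''$ depending on the two laws. So $d_N$ does not vanish when $N$ is proportional to $n$.

Condition 2 cannot be dropped either. The law with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$ shares five moments with the Gaussian. Yet it makes $W_{11}$ an integer, so a single noiseless sample tells the two apart.

## 4 Discussion

A vanishing kurtosis sum is known to defeat one particular estimator [3]. For unskewed sources in $\mathcal X$ and $N\le n^{1-\varepsilon}$, Theorem 1 shows that it hides the nongaussianity from every method. With $b=99a$, for example, a mixture in which 99% of the sources are supergaussian can be indistinguishable from one in which 99% are subgaussian. These impossibility results also hold for an arbitrary unknown mixing matrix, since orthogonal matrices are a special case.

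Several ingredients of the proof are known. Splitting off a smooth component is standard for limit theorems in total variation [14]. Moment matching with Gaussian divisible laws [15] and cumulant expansions [16] come from random matrix theory. Iterating (2) is related to the Schwinger–Dyson method for group integrals [17], and the near orthogonality of pairing tensors is used in [7].

Replacing entries one at a time, as in Appendix B, requires a number of matching moments that grows like $1/\varepsilon$. The reduction to two averages comes from the pair of norm estimates in Proposition 4, which we believe to be new in this setting.

We have not tracked how $C$ depends on $\varepsilon$, and we do not prove the theorem for every $N=o(n)$. The estimator in Theorem 2(iii) is not computationally efficient.

## 5 Conclusion

For sources satisfying conditions 1 and 2, a record of $n^{1-\varepsilon}$ samples of an unknown orthogonal mixture reveals the mean kurtosis and the mean squared skewness at explicit resolutions, and asymptotically nothing else about the source laws. In the worst case, the number of supergaussian sources must therefore be supplied from outside the data, or be learnt with the same sample size exponent as the mixing matrix.

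## Appendix A. Smoothness in a single entry

In Appendices A and B we assume $N\le n^{1-\varepsilon}$. We write $f(X)=F(X^TX)$, where $F$ is smooth with bounded derivatives and $|F|\le1$. Such functions determine the total variation distance.

Constants $c,C>0$ may change from line to line. They depend only on $\varepsilon$, on $\mathcal X$ and on integers declared fixed, and never on $F$. We may assume that $n$ is large, since the constant in (4) absorbs the other cases.

**Proposition 1.** *Fix integers $d,R\ge1$. Let $S$ be a set of at most $d$ rows, let $j\in S$, and let $t$ be a column. Suppose the entries of $X$ outside the rows $S$ are independent, with possibly different laws in $\mathcal X$. On an extension of their probability space there is an event $\mathcal A$, with $\Pr(\mathcal A^c)\le Cn^{-R}$, such that for all deterministic values of the rows in $S$,*

$$\left|\mathrm E\left[1_{\mathcal A}\,\partial_{jt}^Rf(X)\right]\right|\le C(\rho^{R/2}+\rho^R),\qquad \rho=\frac{1+|X_{j\cdot}|}{\sqrt n}.$$

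*Proof.* **The event.** Fix a smooth even density $\omega$ supported in $[-\theta/2,\theta/2]$, with finite Fisher information. Each law in $\mathcal X$ dominates $c_0$ times a translate of $\omega$, for a constant $c_0>0$. The translation is bounded because the variance is one. We can therefore generate column $t$ outside $S$ by marking each row independently with probability $c_0$, drawing marked entries from these translates, and drawing the others from the residual laws.

Divide the rows outside $S$ into $R$ groups of size at least $n/(2R)$. For a given group, let $H$ be the matrix of its marked rows with column $t$ deleted. Let $\mathcal A$ be the event that, in every group, $H$ has at least $cn$ rows and $H^TH\succeq cnI$.

Put $\ell=n^{1-\varepsilon/2}$. A row $h$ with column $t$ deleted satisfies $\Pr(|h|^2>\ell)\le n^{-\varepsilon/2}$, and $\mathrm E(u\cdot h)^4\le C$ for unit vectors $u$. By Cauchy–Schwarz,

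$$\mathrm E\left[hh^T1_{|h|^2\le\ell}\right]\succeq I/2 .$$

We now use the matrix Chernoff bound [18]. It concerns a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $\ell$. If the mean of the sum has least eigenvalue $\lambda$, then the sum has least eigenvalue below $\lambda/2$ with probability at most $Ne^{-\lambda/(8\ell)}$. Applied to the truncated marked rows, and in dimension one to the marks, it gives $\Pr(\mathcal A^c)\le CN\exp(-cn^{\varepsilon/2})\le Cn^{-R}$.

Condition on the marks and on all entries except the marked entries of column $t$. This determines whether $\mathcal A$ holds, and we suppose that it does.

**One derivative.** Let $s\in\mathbb R^m$ collect the marked entries of column $t$ in one group, and let $\Phi(s)$ be the Gram matrix of that group's marked rows. For $a\in\mathbb R^N$, let $\nabla_a$ denote differentiation in the matrix direction $ae_t^T+e_ta^T$. We claim that, for bounded smooth $\varphi$,

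$$|\mathrm E\,\nabla_a\varphi(\Phi(s))|\le C\,\frac{|a|}{\sqrt n}\,\|\varphi\|_\infty . \tag{6}$$

Let $a'$ be $a$ without its coordinate $t$, and put $v=H(H^TH)^{-1}a'$. Then $|v|\le C|a|/\sqrt n$. Let $\Pi$ be the orthogonal projector onto $\ker H^T$, which has rank $k=m-N+1\ge m/2$. The vector field

$$V(s)=v+(a_t-s\cdot v)\frac{\Pi s}{|\Pi s|^2}$$

satisfies $H^TV=a'$ and $s\cdot V=a_t$. Hence the derivative of $\varphi\circ\Phi$ along $V$ is $(\nabla_a\varphi)\circ\Phi$.

Let $\xi$ be the gradient of the log-density of $s$. We integrate by parts, which is allowed because $V\in W^{1,1}_{\rm loc}$ for $k\ge3$. Using $\Pi v=0$, we get

$$\mathrm E\,\nabla_a\varphi=-\mathrm E\left[\varphi\left(v\cdot\xi+(a_t-s\cdot v)\frac{k-2+\xi\cdot\Pi s}{|\Pi s|^2}\right)\right]. \tag{7}$$

The $\xi_i$ are independent and centred, so $\mathrm E(v\cdot\xi)^2\le C|v|^2$. The coordinates of $s$ are bounded, so $|a_t-s\cdot v|\le C|a|$. With $s^\circ=s-\mathrm Es$ we have $\mathrm E\xi_is_i^\circ=-1$, and

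$$k+\xi\cdot\Pi s=\xi\cdot\Pi\,\mathrm Es+\sum_i\Pi_{ii}(\xi_is_i^\circ+1)+\sum_{i\ne l}\Pi_{il}\,\xi_is_l^\circ .$$

By independence, each of the three terms has second moment at most $Cn$.

It remains to control the denominator. In any dimension, a ball of radius $r$ has volume at most $e^{\pi r^2}$, because $\int e^{-\pi|x|^2}dx=1$. The density of $s$ is at most $C^m$ and is supported in a ball of radius $C\sqrt m$. Integrating over the fibres of $\Pi$ and using $m\le2k$, we see that $\Pi s$ has density at most $C^k$. Hence $\Pr(|\Pi s|\le r\sqrt k)\le(Cr)^k$ for all $r>0$, and so $\mathrm E|\Pi s|^{-4}\le C/n^2$. Cauchy–Schwarz in (7) now gives (6).

**Several derivatives.** The groups contribute independent summands to $X^TX$. Using (6) on a different group for each derivative, we obtain by induction, for $q\le R$,

$$|\mathrm E\,\nabla_{a_1}\cdots\nabla_{a_q}F|\le C\prod_{i\le q}\frac{|a_i|}{\sqrt n},$$

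uniformly over translations of the argument of $F$.

Finally, $X^TX$ is quadratic in $X_{jt}$. Its first and second derivatives are the directions given by $a=X_{j\cdot}$ and $a=e_t$. By the chain rule, $\partial_{jt}^Rf$ is a fixed linear combination of derivatives of $F$ in these two directions, of orders $q$ between $R/2$ and $R$. Each has mean at most $C\rho^q$ in modulus. ∎

When row $j$ is random with uniformly bounded moments, we have $\mathrm E\rho^q\le C(N/n)^{q/2}$ for each fixed $q$. The bound of Proposition 1 then has $L^2$ norm at most $Cn^{-\varepsilon R/4}$.

## Appendix B. Proof of the upper bound in Theorem 1

Changing the sign of a source does not change $W$, so we assume that all skewnesses are nonnegative. Let $X,X'$ be the source matrices for $\mu,\mu'$. Below, $\eta$ is an independent standard Gaussian variable and $w=w(\tau)=(\tau(1-\tau))^{-1/2}$.

**Proposition 2.** *There are constants $\sigma,C_0>0$ and variables $x_{j\tau}=u_{j\tau}+\sigma\eta$, for $0\le\tau\le1$, with $|u_{j\tau}|\le C_0$ and the following properties.*

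*(i) Each $x_{j\tau}$ is standardised. Its kurtosis and squared skewness are affine in $\tau$, and run from those of $\mu_j$ to those of $\mu_j'$.*

*(ii) Each $u_{j\tau}$ has finitely many atoms, whose positions and masses are continuous on $[0,1]$ and smooth on $(0,1)$. For smooth $\varphi$,*

$$\Big|\frac d{d\tau}\mathrm E\varphi(u_{j\tau})\Big|\le Cw\sup_{|u|\le C_0}|\varphi'(u)| .$$

*(iii) Let $X_\tau$ have independent entries, distributed as $x_{j\tau}$ in row $j$. Then*

$$|\mathrm Ef(X_0)-\mathrm Ef(X)|+|\mathrm Ef(X_1)-\mathrm Ef(X')|\le C/n .$$

*Proof.* Put $L=\lceil12/\varepsilon\rceil$. For $x\sim\mu_j$, define a real linear functional on real polynomials by

$$\Lambda(q)=\mathrm E\,q\!\left(\frac{x+\mathrm i\sigma\eta}{\sqrt{1-\sigma^2}}\right).$$

For $\sigma=0$ and $\deg q\le L$, condition 2 bounds $\Lambda(q^2)$ below by $c$ times the squared norm of the coefficients of $q$. By condition 1, this persists for a small constant $\sigma>0$, which we now fix.

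Let $q_0=1,q_1=x,\dots,q_{L-1}$ be the orthonormal polynomials of $\Lambda$, with positive leading coefficients. The Jacobi matrix $J=(\Lambda(xq_aq_b))_{0\le a,b<L}$ is symmetric, tridiagonal and bounded, with positive entries next to the diagonal. For $k<L$, the coordinates of $x^k$ in this basis are $J^ke_0$, so $(J^k)_{00}=\Lambda(x^k)$.

Define a variable $u$ by $\mathrm E\varphi(u)=\varphi(\sqrt{1-\sigma^2}\,J)_{00}$. For an independent copy $\eta'$ of $\eta$, all moments of $\eta'+\mathrm i\eta$ of positive order vanish. Hence $u+\sigma\eta$ has the same first $L-1$ moments as $x$. Moreover,

$$J_{00}=0,\quad J_{01}=1,\quad (J^3)_{00}=J_{11}\ge0,\quad (J^4)_{00}=1+J_{11}^2+J_{12}^2 .$$

Construct $J'$ from $\mu_j'$ in the same way. Join $J$ to $J'$ by interpolating linearly the squares of the entries $J_{11}$ and $J_{12}=J_{21}$, and all the other entries themselves. This defines $u_{j\tau}$. The last display holds along the path, which gives (i).

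Along the path, the matrices have simple eigenvalues and $\|\dot J\|_F\le Cw$. In an eigenbasis, the derivative of $\varphi(J)$ is the entrywise product of $\dot J$ with the divided differences of $\varphi$. This gives (ii).

Enlarge $\mathcal X$ so that it contains the laws of all the $x_{j\tau}$. For (iii), replace the entries one at a time, applying Proposition 1 with $S=\{j\}$ and $R=L$. Average $1_{\mathcal A}f$ over the other rows and expand it in the entry $(j,t)$ about zero. The terms of degree below $L$ have the same mean under both laws. The remainder and the event $\mathcal A^c$ contribute at most $Cn^{-\varepsilon L/4}\le Cn^{-3}$. There are at most $n^2$ entries. ∎

Fix $\tau\in(0,1)$. Let $c_{rj}$ be the $r$th cumulant of $x_{j\tau}$ divided by $r!$. For fixed $r$ we have $|c_{rj}|\le C$ and $|\dot c_{rj}|\le Cw$, where the dot denotes $d/d\tau$.

For a polynomial $P$ in variables $y_{jt}$, let $\|P\|_1$ and $\|P\|_2$ be the norms of its coefficient vector. Define

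$$\langle P\rangle=\mathrm E\,[P(\partial)f(X_\tau)],\qquad \Psi_r=\sum_{j,t}c_{rj}\,y_{jt}^r,\qquad \mathcal L_{ij}=\sum_t\Big(y_{it}\frac{\partial}{\partial y_{jt}}-y_{jt}\frac{\partial}{\partial y_{it}}\Big).$$

**Proposition 3.** *Fix $d$ and $R\ge3$. For $P$ homogeneous of degree $d$,*

$$|\langle P\rangle|\le C\|P\|_2, \tag{8}$$

$$\frac d{d\tau}\mathrm Ef(X_\tau)=\sum_{r=3}^R\langle\dot\Psi_r\rangle+O\big(w\,n^{2-\varepsilon R/4}\big), \tag{9}$$

$$\langle\mathcal L_{ij}P\rangle=-\sum_{r=3}^R\langle P\,\mathcal L_{ij}\Psi_r\rangle+O\big(N\|P\|_1\,n^{-\varepsilon R/4}\big). \tag{10}$$

*Proof.* Integration by parts in the Gaussian components replaces $\partial^\alpha$ by $\sigma^{-|\alpha|}$ times the Hermite polynomial of index $\alpha$. These polynomials are orthogonal, with squared norms $\alpha!$. Since $|f|\le1$, this proves (8).

Next, replace the entry $(j,t)$ of $X_\tau$ by $u+\sigma\eta$, where $u$ is deterministic and $|u|\le C_0$. We claim that for $|\alpha|\le d+1$,

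$$|\mathrm E\,\partial_{jt}^R\partial^\alpha f|\le Cn^{-\varepsilon R/4}. \tag{11}$$

Let $S$ consist of row $j$ and the rows occurring in $\alpha$. The event $\mathcal A$ of Proposition 1 is independent of these rows. On $\mathcal A$, remove $\partial^\alpha$ by Gaussian integration by parts, then apply Proposition 1 and Cauchy–Schwarz. On $\mathcal A^c$, remove all the derivatives in this way, which leaves at most $C\Pr(\mathcal A^c)$. This proves (11).

Now let $x=x_{j\tau}$, and let $\varphi$ be smooth with derivatives of polynomial growth. Put $\tilde\varphi(u)=\mathrm E\varphi(u+\sigma\eta)$ and $B=\sup_{|u|\le C_0}|\tilde\varphi^{(R)}(u)|$. Then

$$\mathrm E\,x\varphi(x)=\sum_{r=2}^Rr\,c_{rj}\,\mathrm E\varphi^{(r-1)}(x)+O(B), \tag{12}$$

$$\frac d{d\tau}\mathrm E\varphi(x)=\sum_{r=3}^R\dot c_{rj}\,\mathrm E\varphi^{(r)}(x)+O(wB). \tag{13}$$

Both formulas are exact for polynomials of degree below $R$. To see this, differentiate $\mathrm Ee^{yx}=\exp\sum_rc_{rj}y^r$ in $y$ or in $\tau$ and compare coefficients.

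Gaussian smoothing is a bijection on these polynomials. After subtracting one of them, we may thus assume that the derivatives of $\tilde\varphi$ of order below $R$ vanish at zero. Its derivatives up to order $R$ are then $O(B)$ on $[-C_0,C_0]$. This bounds the sums in (12) and (13) by the stated errors. The left sides are bounded likewise, by Proposition 2(ii) and the identity

$$\mathrm E\,x\varphi(x)=\mathrm E\left[u_{j\tau}\tilde\varphi(u_{j\tau})+\sigma^2\tilde\varphi'(u_{j\tau})\right].$$

We apply (12) and (13) to $\partial^\alpha f$ averaged over all entries but one, so that (11) bounds $B$. Summing (13) over the entries, with $\alpha=0$, gives (9).

Applying $P(\partial)$ to (2) and taking means gives

$$\langle\mathcal L_{ij}P\rangle=\sum_t\mathrm E\left[X_{it}\,(y_{jt}P)(\partial)f-X_{jt}\,(y_{it}P)(\partial)f\right].$$

Use (12) on each monomial. The terms with $r=2$ cancel because all variances are equal, and what remains is (10). ∎

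We now turn to tensors in $(\mathbb R^n)^{\otimes d}$, with entrywise norms $\|\cdot\|_1,\|\cdot\|_2$ and scalar product $(\cdot,\cdot)$. Let $L_{ij}$ send $e_j$ to $e_i$, $e_i$ to $-e_j$ and the other basis vectors to zero. Extend it to tensors by the Leibniz rule. It is skew-symmetric. Put

$$\Omega=-\sum_{i<j}L_{ij}^2,\qquad D_r=\sum_jc_{rj}\,e_j^{\otimes r}.$$

We use two classical facts about the Casimir operator $\Omega$, valid for $n>2d$ [19].

- Its eigenvalues have the form $\sum_a\lambda_a(\lambda_a+n-2a)$, where $\lambda$ is a partition of size at most $d$.
- Its kernel consists of the rotation invariant tensors. It is zero for odd $d$. For even $d$ it is spanned by the tensors $\delta_\pi$, where $\pi$ is a pairing of the $d$ positions. An entry of $\delta_\pi$ is one if all paired indices agree, and zero otherwise.

Let $\bar T$ be the orthogonal projection of $T$ on this kernel. The tensors $n^{-d/4}\delta_\pi$ have Gram matrix $I+O(1/n)$, so

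$$\|\bar T\|_2\le Cn^{-d/4}\max_\pi|(\delta_\pi,T)|\le Cn^{-d/4}\|T\|_1 . \tag{14}$$

**Proposition 4.** *Fix $d$ and $R$. Every tensor $T$ of order $d$ can be written $T=\bar T+\Omega G$, with $\sum_{i<j}\|L_{ij}G\|_1\le C\|T\|_1$, in such a way that the tensors*

$$T^{(r)}=\sum_{i<j}L_{ij}G\otimes L_{ij}D_r,\qquad 3\le r\le R,$$

*satisfy*

$$\|T^{(r)}\|_1\le C\|T\|_1,\qquad \|T^{(r)}\|_2\le Cn^{-1/2}\|T\|_2 . \tag{15}$$

*Proof.* For any tensor $U$ of order $d$, checking on basis tensors gives

$$\|L_{ij}U\|_1\le d\|U\|_1,\qquad \sum_{i<j}\|L_{ij}U\|_1\le dn\|U\|_1 .$$

So $\Omega/n$ has operator norm at most $d^2$ for $\|\cdot\|_1$. Being symmetric, it obeys the same bound for $\|\cdot\|_2$.

The distinct nonzero eigenvalues $\nu$ of $\Omega/n$ are bounded in number, and they are at least $1/2$ when $n\ge4d$. Define a polynomial $h$ by $1-xh(x)=\prod_\nu(1-x/\nu)$. Its degree and coefficients are bounded. Put $G=n^{-1}h(\Omega/n)T$. Then $T-\Omega G=\bar T$, and $\|G\|_q\le C\|T\|_q/n$ for $q=1,2$. This gives the stated bound on $\sum\|L_{ij}G\|_1$.

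The tensor $L_{ij}D_r$ has at most $2r$ nonzero entries, each bounded. The first inequality in (15) follows. The indices of each such entry take exactly the two values $i$ and $j$, so different pairs give disjoint supports. Therefore

$$\|T^{(r)}\|_2^2\le C\sum_{i<j}\|L_{ij}G\|_2^2=C\,(G,\Omega G)\le \frac Cn\|T\|_2^2 .\qquad∎$$

*Proof of the upper bound in (4).* A *type* is a sequence $\mathbf r=(r_1,\dots,r_v)$ of integers at least 3. Its length is $v$ and its order is $d=\sum r_i$. To a tensor $T$ of that order we attach the polynomial

$$P_T=\sum_{t_1,\dots,t_v}\big(T,\ y_{t_1}^{\otimes r_1}\otimes\cdots\otimes y_{t_v}^{\otimes r_v}\big),\qquad y_t=(y_{jt})_{j\le n}.$$

Then $P_{D_r}=\Psi_r$ and $\mathcal L_{ij}P_T=P_{L_{ij}T}$. Also $P_{T\otimes U}=P_TP_U$ when the types are concatenated. A monomial collects at most $d!$ terms of the expanded sum, so

$$\|P_T\|_1\le N^v\|T\|_1,\qquad \|P_T\|_2\le CN^{v/2}\|T\|_2 . \tag{16}$$

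Apply (10) to each $P_{L_{ij}G}$ and sum over $i<j$. By Proposition 4,

$$\langle P_T\rangle=\langle P_{\bar T}\rangle+\sum_{r=3}^R\langle P_{T^{(r)}}\rangle+O\big(N^{v+1}\|T\|_1\,n^{-\varepsilon R/4}\big). \tag{17}$$

Choose $K=\lceil4/\varepsilon\rceil$ and $R=\lceil4(K+2)/\varepsilon\rceil$. For types of length at most $K$ with entries at most $R$, define recursively

$$T_{(r)}=\dot D_r,\qquad T_{(\mathbf r,r)}=(T_{\mathbf r})^{(r)} .$$

The number of these tensors and their orders are bounded in terms of $\varepsilon$. By (15), a type of length $v$ satisfies

$$\|T_{\mathbf r}\|_1\le Cwn,\qquad \|T_{\mathbf r}\|_2\le Cw\,n^{1-v/2}. \tag{18}$$

Start from (9) and apply (17) until length $K$ is reached. Each error is $O(wn^{K+1-\varepsilon R/4})=O(w/n)$. By (8), (16) and (18), each term of length $K$ is $O(wn(N/n)^{K/2})=O(w/n)$. Hence

$$\frac d{d\tau}\mathrm Ef(X_\tau)=\sum_{\mathbf r:\ v<K}\langle P_{\bar T_{\mathbf r}}\rangle+O(w/n). \tag{19}$$

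Types of odd order contribute nothing. For even order, (8), (14), (16) and (18) give

$$|\langle P_{\bar T_{\mathbf r}}\rangle|\le Cw\,(N/n)^{v/2}\,n^{(2v+4-d)/4}.$$

This is at most $Cw\sqrt{N/n}$ when $d\ge2v+4$. Since $d\ge3v$, the only other types of even order are $(4)$ and $(3,3)$.

*Type $(4)$.* By Proposition 2(i), every pairing gives

$$(\delta_\pi,\dot D_4)=\sum_j\dot c_{4j}=\frac n{24}\big(\kappa(\mu')-\kappa(\mu)\big).$$

By (8), (14) and (16), this type contributes at most $C\sqrt N\,|\kappa(\mu)-\kappa(\mu')|$.

*Type $(3,3)$.* Here $\dot D_3=\Omega G$, since the order is odd. The tensor $\delta_\pi$ is orthogonal to

$$L_{ij}(L_{ij}G\otimes D_3)=L_{ij}^2G\otimes D_3+L_{ij}G\otimes L_{ij}D_3 .$$

Summing over pairs gives $(\delta_\pi,T_{(3,3)})=(\delta_\pi,\dot D_3\otimes D_3)$. Every pairing of the six positions joins the two factors, so this equals

$$\sum_j\dot c_{3j}c_{3j}=\frac n{72}\big(\beta(\mu')-\beta(\mu)\big),$$

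again by Proposition 2(i). This type contributes at most $CNn^{-1/2}|\beta(\mu)-\beta(\mu')|$.

Thus (19) is at most $C\Delta+Cw\sqrt{N/n}$ in modulus. The function $w$ is integrable on $(0,1)$. Integrating, adding the error of Proposition 2(iii) and taking the supremum over $F$ completes the proof. ∎

## Appendix C. Remaining proofs

**Lower bound in (4), and (5).** Suppose that, under two laws, a statistic has means differing by $m$ and variances at most $s^2$. Let $U,U'$ be its values in a coupling where the data differ with probability $d_N$. By Cauchy–Schwarz,

$$m^2\le d_N\,\mathrm E(U-U')^2\le d_N\,(m^2+4s^2). \tag{20}$$

The variables $W_{tt}-n$, and $W_{tu}$ for $t\ne u$, are sums of $n$ independent centred terms. Their moments of fixed order $2k$ are therefore $O(n^k)$.

Since $\mathrm E(W_{tt}-n)^2=\sum_j(\kappa_j+2)$, the statistic $\hat\kappa$ has mean $\kappa(\mu)$ and variance at most $C/N$.

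For $t\ne u$ we have $\mathrm E[W_{tu}^3\mid x_t]=\sum_j\gamma_jX_{jt}^3$, which has mean $n\beta(\mu)$ and variance $O(n)$. So $\hat\beta$ is unbiased. For $2\le N\le n$, the variance formula for U-statistics gives

$$\operatorname{Var}\hat\beta\le \frac C{n^2}\left(\frac nN+\frac{n^3}{N^2}\right)\le \frac{Cn}{N^2}.$$

Applying (20) to the statistic that corresponds to the larger term of $\Delta$ proves the lower bound in (4).

For (5), apply (20) to $N^{-1}\sum_t(W_{tt}-n)^3$. Its variance is $O(n^3/N)$. Its mean is $\sum_j\mathrm E(X_{jt}^2-1)^3$, and the two means differ by a fixed nonzero multiple of $n$. ∎

**Theorem 2.** (i) For $a\le|k|\le b$,

$$\left|1_{k>0}-\frac12-\frac k{a+b}\right|\le\frac{b-a}{2(b+a)} .$$

Averaging over the sources and using $\operatorname{Var}\hat\kappa\le C/N$ gives the upper bound.

For the lower bound, put $m=\lfloor na/(a+b)\rfloor$ and use symmetric laws. Let $\mu$ have $m$ sources of kurtosis $b$ and $n-m$ of kurtosis $-a$. Let $\mu'$ have the opposite kurtoses. Both kurtosis sums are $O(1)$, so $d_N\to0$ by Theorem 1.

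The two values of $p$ are $m$ and $n-m$. With $Q$ Haar distributed, the triangle inequality shows that the two risks of any estimator sum to at least $(1-d_N)(n-2m)/n$. This tends to $(b-a)/(b+a)$.

(ii) Again use symmetric laws. Let $\mu$ have one source of kurtosis $a$ and the rest of kurtosis $-a$. Let $\mu'$ have $\lfloor n(b-a)/(b+a)\rfloor$ sources of kurtosis $a$ and the rest of kurtosis $-b$. Both kurtosis sums equal $-na+O(1)$, so $d_N\to0$.

(iii) Let $\mathcal K=\sum_i\kappa_iq_i^{\otimes4}$, where the $q_i$ are the columns of $Q$. Theorem 2.3 of [5] applies to sources with bounded ninth moments and kurtoses bounded away from zero. For $N>C_1n$ it provides an estimate $\hat{\mathcal K}=\sum_j\lambda_j\hat q_j^{\otimes4}$, with orthonormal $\hat q_j$, such that with probability at least $1-e^{-n}$,

$$\sup_{|u|=1}|(\hat{\mathcal K}-\mathcal K)(u,u,u,u)|\le C_2\sqrt{n/N}.$$

By polarisation, for $N\ge C'n$ the error on any four unit vectors is at most $\delta=a/5$.

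Put $g_{ij}=(q_i\cdot\hat q_j)^2$. The matrix $\mathcal K(q_i,q_i,\cdot,\cdot)$ has the eigenvalue $\kappa_i$, while $\hat{\mathcal K}(q_i,q_i,\cdot,\cdot)$ has the eigenvalues $\lambda_jg_{ij}$. By Weyl's inequality, some $j=j(i)$ satisfies $|\lambda_jg_{ij}-\kappa_i|\le\delta$. In particular, $\lambda_j$ has the sign of $\kappa_i$.

Evaluating both tensors at $(q_i,q_i,\hat q_j,\hat q_j)$ gives $|\lambda_j-\kappa_i|g_{ij}\le\delta$. Hence $|\kappa_i|(1-g_{ij})\le2\delta$, and so $g_{ij}>1/2$. Since $\sum_ig_{ij}=1$, the map $i\mapsto j(i)$ is a bijection. The number of positive $\lambda_j$ is therefore $p$. ∎

**Theorem 3.** For the first statement we may assume $N\le\sqrt n$. Run Appendix B with $\varepsilon=1/2$ and with $F$ depending only on the off-diagonal entries. Only the bound for type $(4)$ changes.

The rotation average of $y_{jt}^4$ is $3|y_t|^4/(n(n+2))$, so

$$P_{\bar T_{(4)}}=\frac{\kappa(\mu')-\kappa(\mu)}{8(n+2)}\sum_t|y_t|^4 .$$

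Given the other columns, $f$ depends on column $t$ only through its projection on their span, which has dimension below $N$. The operator corresponding to $|y_t|^4$ thus acts as the squared Laplacian of that subspace. In orthonormal coordinates of the subspace, its coefficients have $\ell^2$ norm $O(N)$.

Gaussian integration by parts in column $t$, as in (8), gives $|\langle|y_t|^4\rangle|\le CN$. Type $(4)$ therefore contributes $O(N^2/n)$, and

$$d_N^\circ\le C\left(\frac{N^2}n+\frac N{\sqrt n}+\sqrt{\frac Nn}\right)\le\frac{CN}{\sqrt n}.$$

The second statement follows from (20) applied to $\hat\beta$, which uses no diagonal entry. If $N>n$, we keep only $n$ samples.

For the third statement, take $\mu'$ Gaussian. By [8, 9], when $N^3=o(n)$ the normalised off-diagonal entries of a Gaussian Wishart matrix are at total variation distance $o(1)$ from independent standard Gaussians. The first statement transfers this to $\mu$. ∎
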